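# An Elementary Proof of Robust Safety with Disturbance Observers and Control Barrier Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alan, Molnar, Daş, Ames and Orosz proved that a control barrier function (CBF) constraint with a first-order disturbance observer and a constant margin keeps a system safe. Their theorem assumes that the disturbance term in the derivative of the CBF is Lipschitz in time, and that the margin is at least the Lipschitz constant divided by the observer gain. The initial observer error must be covered either by the margin or, if the observer gain exceeds the CBF rate, by a sufficiently large initial value of the CBF. This note gives a short, self-contained proof of both statements, in which no observer error envelope is derived and no differential equation is solved. The first statement follows from two sign conditions. The second is the same argument with the two gains interchanged.

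## I. Introduction

Control barrier functions (CBFs) turn a safety requirement into an inequality on the control input [1]. This inequality depends on the model, so a disturbance can invalidate the resulting guarantee. Common remedies are to plan for the worst disturbance [2] or to allow a quantified enlargement of the safe set [3].

A disturbance observer (DOB) offers a third option. Daş and Murray [4] estimated the disturbance term in the derivative of the CBF and compensated for the estimation error with a time-varying bound. Alan et al. [5] showed that a constant margin suffices, under the conditions restated in Theorem 1 below. Their proof, the only one of that theorem known to us, has two stages. First, a convolution formula and a Stieltjes integration by parts give an exponential envelope for the observer error. Then this envelope drives a comparison equation, whose explicit solution is rearranged into non-negative terms.

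A related technique subtracts a Lyapunov function of the error from a multiple of the CBF. Molnar et al. [6] used it for tracking errors, and [7]–[9] used it with the squared observer error. These results concern other constraints and initial conditions. They also need the error to decay fast enough relative to the CBF rate, which the first statement of Theorem 1 does not require.

This note proves Theorem 1 under its original hypotheses, without either construction. The signed observer error, shifted by the margin, satisfies a barrier inequality of its own, and this gives the first statement. A linear substitution interchanges the observer gain and the CBF rate, and this gives the second. The only tool is that a continuous function attains its minimum on a compact interval.

The ingredients have precedents. Passing non-negativity along a chain of first-order inequalities underlies nonovershooting control [10] and exponential CBFs [11]. Preserving the sign of an estimation error is the principle of interval observers [12]. Weighting the CBF by the difference of two rates appears in [6, Theorem 3]. Our contribution is to observe that the closed loop of [5] is already such a chain, and that its two safety statements correspond to the two orders of the chain.

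Section II recalls CBFs and proves a sign lemma, and Section III describes the observer. Section IV contains the theorem and its proof. Section V discusses the conditions that the proof uses, and Section VI concludes.

## II. Preliminaries

Let $h:\mathbb R^n\to\mathbb R$ be continuously differentiable, with safe set

$$\mathcal C=\{x\in\mathbb R^n \mid h(x)\ge 0\}.$$

For a system $\dot x=f(x)+g(x)u$, write $L_fh=\frac{\partial h}{\partial x}f$ and $L_gh=\frac{\partial h}{\partial x}g$. The function $h$ is a *CBF* with rate $\alpha>0$ if at each state some input satisfies $L_fh+L_gh\,u>-\alpha h$.

Some signals below are Lipschitz but need not be differentiable. For a continuous function $y:[0,\infty)\to\mathbb R$ and $t>0$, we therefore use the lower left derivative

$$D_-y(t)=\liminf_{\delta\downarrow0}\frac{y(t)-y(t-\delta)}{\delta}.$$

It equals $\dot y(t)$ whenever the latter exists. Since it is a lower limit, finite lower bounds on $D_-$ may be added and multiplied by positive constants.

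The following sign lemma is classical; see [13] for arguments of this type.

**Lemma 1.** *Let $y:[0,\infty)\to\mathbb R$ be continuous and let $c>0$. If $y(0)\ge0$ and $D_-y\ge-cy$ for all $t>0$, then $y(t)\ge0$ for all $t\ge0$.*

*Proof.* If $y(T)<0$, then $y$ attains a negative minimum over $[0,T]$ at some $t>0$. The left difference quotients at $t$ are non-positive, so $D_-y(t)\le0<-cy(t)$, a contradiction. ∎

## III. Disturbance Observer

The setting is that of [5]. The plant is

$$\dot x=f(x,r)+g(x)u+p(x,w), \tag{1}$$

where $f,g,p$ are locally Lipschitz, the reference $r$ is known, and $w$ and $p$ are unknown. Along its solutions,

$$\dot h=L_fh(x,r)+L_gh(x)u+b,\qquad b=\frac{\partial h(x)}{\partial x}\,p(x,w). \tag{2}$$

**Assumption 1.** The signal $b(t)=b(x(t),w(t))$ satisfies $|b(t)-b(t')|\le b_h|t-t'|$ for all $t,t'\ge0$.

The observer of [4], with gain $k_b>0$ and internal state $\xi\in\mathbb R$, is

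$$\hat b=k_bh(x)-\xi,\qquad \dot\xi=k_b\big(L_fh(x,r)+L_gh(x)u+\hat b\big). \tag{3}$$

Let $e=b-\hat b$ denote its error, and let $e_0=e(0)$ and $x_0=x(0)$. As in [5], closed-loop solutions are assumed to exist for all $t\ge0$. We write $h$ also for the signal $h(x(t))$.

We need only two facts about these signals:

$$\dot{\hat b}=k_b\dot h-\dot\xi=k_be,\qquad D_-b\ge-b_h. \tag{4}$$

The first follows from (2) and (3), and the second from Assumption 1.

## IV. Main Result

Given a margin $\sigma>0$, the controllers of [5] take all their values in

$$\hat K_{\rm CBF}(x,r,\xi)=\big\{u\in\mathbb R^m \mid L_fh(x,r)+L_gh(x)u+\hat b\ge-\alpha h(x)+\sigma\big\}. \tag{5}$$

The condition $L_gh\neq0$ on $\mathcal C$ is imposed in [5] to make (5) feasible there. It plays no further role.

**Theorem 1** ([5, Theorem 1]). *Let $h$ be a CBF with rate $\alpha>0$. Let system (1) be equipped with the observer (3), where $k_b>0$, and with a Lipschitz continuous controller $u=\hat k(x,r,\xi)\in\hat K_{\rm CBF}(x,r,\xi)$. Suppose that Assumption 1 holds and $x_0\in\mathcal C$. Then $x(t)\in\mathcal C$ for all $t\ge0$ in each of the following cases:*

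1. *$\sigma\ge\max\{|e_0|,\,b_h/k_b\}$;*
2. *$\sigma\ge b_h/k_b$, $\ k_b>\alpha$, and $h(x_0)\ge\dfrac{|e_0|-b_h/k_b}{k_b-\alpha}$.*

*Proof.* Set $s=e+\sigma$. By (2) and (5), $\dot h\ge-\alpha h+s$. By (4), $D_-s\ge-b_h-k_be\ge-k_bs$, because $b_h\le k_b\sigma$ in both cases. Thus

$$D_-s\ge-k_b\,s,\qquad D_-h\ge-\alpha h+s. \tag{6}$$

*Case 1.* Here $s(0)=e_0+\sigma\ge0$, so Lemma 1 gives $s\ge0$. Then $D_-h\ge-\alpha h$, and Lemma 1 gives $h\ge0$.

*Case 2.* Set $z=s+(k_b-\alpha)h$. Add $k_b-\alpha>0$ times the second inequality of (6) to the first, and rewrite the second in terms of $z$:

$$D_-z\ge-\alpha z,\qquad D_-h\ge-k_b\,h+z. \tag{7}$$

This is (6) with $\alpha$ and $k_b$ interchanged. Moreover,

$$z(0)\ge-|e_0|+b_h/k_b+(k_b-\alpha)h(x_0)\ge0.$$

As in Case 1, Lemma 1 gives $z\ge0$ and then $h\ge0$. ∎

**Remark 1.** The proof also covers discontinuous $r$ or $w$, for which the solution is absolutely continuous and (1) and (3) hold only almost everywhere. The relations $\dot{\hat b}=k_be$ and $\dot h\ge-\alpha h+s$ have continuous right-hand sides by Assumption 1. Averaging them over $[t-\delta,t]$ and letting $\delta\downarrow0$ therefore gives (4) and (6) at every $t>0$.

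**Remark 2.** The interchange has a simple origin. If $b$ is differentiable and the constraint in (5) holds with equality, then

$$\Big(\frac{\mathrm d}{\mathrm dt}+k_b\Big)\Big(\frac{\mathrm d}{\mathrm dt}+\alpha\Big)h=\dot b+k_b\sigma\ge0.$$

The two factors commute. Applying the $\alpha$ factor to $h$ first produces $s$, while applying the $k_b$ factor first produces $z$.

## V. Discussion

The proof uses less than Theorem 1 assumes. Of Assumption 1, it needs only the continuity of $b$ and the one-sided bound $D_-b\ge-b_h$. Of the initial data, it needs only $h(x_0)\ge0$ together with $s(0)\ge0$ or, when $k_b>\alpha$, with $z(0)\ge0$. The same proof therefore gives safety whenever

$$\sigma\ge b_h/k_b,\qquad h(x_0)\ge0,\qquad e_0+\sigma+\max\{k_b-\alpha,0\}\,h(x_0)\ge0. \tag{8}$$

This condition contains both cases of Theorem 1 and interpolates between them.

**Example 1.** Take the truck-following model of [5] without input delay, with the values $\alpha=0.25$ 1/s, $k_b=0.55$ 1/s, $|e_0|=5$ m/s and $b_h/k_b=1.96$ m/s used there. For every margin $1.96\le\sigma<5$ m/s, Theorem 1 asks for $h(x_0)$ to be at least about $10.1$ m. With $\sigma=3.5$ m/s, condition (8) shows that $h(x_0)\ge5$ m is enough.

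The next example shows that the bound on $\sigma$ in (8) cannot be lowered. It also shows that, at the smallest margin $\sigma=b_h/k_b$, the condition on the initial data cannot be weakened. We make no claim of necessity for larger margins.

**Example 2.** Consider $\dot x=u+w$ with $h(x)=x$, disturbance $w(t)=-b_ht$ and controller $u=\sigma-\alpha x-\hat b$. Any value of $e_0$ is obtained by a suitable choice of $\xi(0)$. The closed loop is

$$\dot s=-k_bs+k_b\sigma-b_h,\qquad \dot h=-\alpha h+s.$$

If $\sigma<b_h/k_b$, then $h(t)\to(\sigma-b_h/k_b)/\alpha<0$ from every initial condition.

If $\sigma=b_h/k_b$, let $\lambda=\max\{\alpha,k_b\}$, $\mu=\min\{\alpha,k_b\}$ and $q=s+(\lambda-\alpha)h$. Then $\dot q=-\mu q$ and $\dot h=-\lambda h+q$. The last inequality in (8) reads $q(0)\ge0$. When it fails,

$$\frac{\mathrm d}{\mathrm dt}\big(\mathrm e^{\lambda t}h\big)=q(0)\,\mathrm e^{(\lambda-\mu)t}\le q(0)<0,$$

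so the state leaves $\mathcal C$ in finite time.

## VI. Conclusions

Under the hypotheses of [5], the observer and the CBF constraint reduce to the two inequalities (6). Reading them in order proves the first safety statement, and reading them with the gains interchanged proves the second. The same argument yields the weaker sufficient condition (8), which is sharp at the smallest admissible margin.
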